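# Testing for a Change in Mean in Polylogarithmic Time After Changepoint Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact selective tests are available for changepoints estimated by $\ell_0$ segmentation. However, the best known algorithm for their $p$-values takes a number of steps that is quadratic in the width of the tested region, and each step handles a function of uncontrolled size. We compute the same $p$-values exactly, in polylogarithmic time each, after near-linear preprocessing. The running time bound holds with high probability under the Gaussian model, simultaneously for all locations and window sizes. For a penalty of the usual logarithmic size, it requires no assumption on the mean. We also construct data for which the conditioning set has quadratically many intervals, so that no algorithm can list this set in subquadratic time on every input.

## 1 Introduction

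Once a time series has been segmented, one wants to know which of the estimated changes are real. We study the cost of answering this question under the model

$$
Y_t=\mu_t+\epsilon_t,\qquad \epsilon_t\overset{\text{iid}}{\sim}\mathrm N(0,\sigma^2),\qquad t=1,\dots,T. \tag{1}
$$

Let $K$ be the number of $t$ with $\mu_t\ne\mu_{t+1}$. We allow any $K\le T-1$, so $\mu$ may be any vector.

Because the same data choose the hypothesis and test it, a valid $p$-value must account for selection (Fithian et al., 2014; Lee et al., 2016). Hyun et al. (2021) did this for binary segmentation and the fused lasso. Jewell, Fearnhead and Witten (2022), henceforth JFW, conditioned on less information and also treated $\ell_0$ segmentation. Their Theorem 1 reduces the $p$-value to a set $\mathcal S\subseteq\mathbb R$. Their Theorem 2 supplies the cost functions that determine $\mathcal S$ in $O(h^2)$ operations, where $h$ is the width of the tested region.

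Duy et al. (2020) gave another dynamic program for $\mathcal S$. Carrington and Fearnhead (2025) gained power by recomputing $\mathcal S$ for many resampled data sets. To our knowledge, the bound of JFW has not been improved. It has three limitations:

1. When few changes are detected, a test between neighboring changepoints has $h$ of order $T$. One $p$-value then takes order $T^2$ steps.
2. An operation acts on a piecewise quadratic function, and no bound is given on its number of pieces.
3. The quadratic cost is paid again for each location and each window size.

In this paper we remove all three. For a penalty of order $\sigma^2\log T$ and any $\mu$, a table built with $T(\log T)^{O(1)}$ arithmetic operations yields each set $\mathcal S$ with $(\log T)^{O(1)}$ more, with high probability and regardless of $h$. The reason is a structural fact. In any stretch of noisy data, only polylogarithmically many positions can be the first or last estimated changepoint, whatever the data outside that stretch.

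Section 2 reviews the tests, and Section 3 states our results. Section 4 develops the algorithm, Section 5 bounds its cost, and Section 6 discusses extensions and limitations. The longer proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Selective tests after $\ell_0$ segmentation

Intervals of timepoints consist of integers, and $\bar y_{(s,e]}$ is the mean of $y_{s+1},\dots,y_e$. For a fixed $\lambda>0$, let $\mathcal M(y)$ be the set of changepoints of a solution to

$$
\underset{m\in\mathbb R^T}{\text{minimize}}\ \left\{\frac12\sum_{t=1}^T(y_t-m_t)^2+\lambda\sum_{t=1}^{T-1}1_{(m_t\ne m_{t+1})}\right\}. \tag{2}
$$

Given $0\le a<b<c\le T$, define a contrast $\nu$ and perturbed data $y'(\phi)$ by

$$
\nu^\top y=\bar y_{(a,b]}-\bar y_{(b,c]},\qquad y'(\phi)=y+\frac{\phi-\nu^\top y}{\|\nu\|^2}\,\nu .
$$

JFW test $H_0:\nu^\top\mu=0$ at $b\in\mathcal M(y)$. By their Theorem 1, the $p$-value is

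$$
\Pr\left(|\phi|\ge|\nu^\top y|\ \middle|\ \phi\in\mathcal S\right),\qquad \phi\sim\mathrm N(0,\sigma^2\|\nu\|^2).
$$

In the *neighbor test*, $a$ and $c$ are the neighbors of $b$ in $\mathcal M(y)\cup\{0,T\}$, and

$$
\mathcal S=\{\phi:\mathcal M(y'(\phi))=\mathcal M(y)\}. \tag{3}
$$

In the *window test*, $a=b-h$, $c=b+h$, and

$$
\mathcal S=\{\phi:b\in\mathcal M(y'(\phi))\}. \tag{4}
$$

We allow arbitrary $a<b<c$ in (4). Like JFW, we resolve ties by including $\phi$ whenever some optimal segmentation of $y'(\phi)$ has the stated property.

### 2.2 Existing methods for characterizing $\mathcal S$

Let $\mathrm{Cost}(y_{1:s};u)$ be the optimal value of (2) on $y_1,\dots,y_s$, subject to $m_s=u$. Functional pruning computes this function recursively in $s$ (Rigaill, 2015; Maidstone et al., 2017). Theorem 2 of JFW carries $\phi$ through the recursion. For $a<s\le b$, it represents $\mathrm{Cost}(y'_{1:s}(\phi);u)$ as the minimum of $s-a+1$ piecewise quadratic functions of $(u,\phi)$. Every function is updated at every timepoint, which accounts for the quadratic cost.

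Related work limits the number of candidates needed for estimation. With a single fitted changepoint, the candidates are vertices of the convex hull of the partial sums. Their expected number is $O(\log T)$ when the mean has at most one change (Romano et al., 2023). Romano et al. (2026) extend the hull criterion to (2), and observe roughly logarithmic growth in simulations. We use this criterion too. However, we need a bound for an arbitrary mean, with many fitted changepoints and with both ends of a stretch of data perturbed.

## 3 Main results

We count arithmetic operations, comparisons and square roots of real numbers at unit cost. All implied constants are absolute. For $T\ge2$ and $0<\delta\le1/2$, put

$$
\Lambda=\log(T/\delta)+\min\{K,\ \lambda/\sigma^2\}.
$$

**Theorem 1.** *There are an absolute constant $\kappa$ and a deterministic algorithm, exact for every $y$ and $\lambda$, with the following property. Let $y$ be drawn from (1), with any $\mu\in\mathbb R^T$ and any $\sigma,\lambda>0$. With probability at least $1-\delta$, the algorithm computes $\mathcal M(y)$ and a table in $O(T\Lambda^\kappa)$ operations, and the following hold simultaneously for all $0\le a<b<c\le T$.*

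*(i) For every $s\in(a,b]$, the function $\mathrm{Cost}(y'_{1:s}(\phi);u)$ is the minimum of $O(\Lambda^\kappa)$ quadratic polynomials in $(u,\phi)$. They are obtained from the table in $O(\Lambda^\kappa)$ operations.*

*(ii) The set (4) is a union of $O(\Lambda^\kappa)$ intervals, which are obtained from the table in $O(\Lambda^\kappa)$ operations. The same holds for (3) when $a,b,c$ are consecutive in $\mathcal M(y)\cup\{0,T\}$.*

Take $\delta$ to be a fixed negative power of $T$. Then $\Lambda=O(\log T)$ for every mean vector if $\lambda=O(\sigma^2\log T)$, and for every penalty if $K=O(\log T)$. In either case, estimating and testing all of the changepoints takes $T(\log T)^{O(1)}$ operations and evaluations of the normal distribution function. This is within a polylogarithmic factor of the cost of reading the data.

The probabilistic qualification in Theorem 1 is necessary.

**Proposition 1.** *There is a constant $c_0>0$ such that the following holds for each of the two tests and every sufficiently large even $h$. For some $T\le3h$, $y\in\mathbb R^T$, $\lambda>0$ and $b\in\mathcal M(y)$, we have $b-a=c-b=h$, and $\mathcal S$ has at least $c_0h^2$ connected components. This remains true under sufficiently small perturbations of $y$.*

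Section C contains the proof. Using this $y$ as the mean and letting $\sigma\to0$ shows that the term $\min\{K,\lambda/\sigma^2\}$ cannot be dropped from $\Lambda$.

## 4 Efficient characterization of (3) and (4)

Varying $\phi$ translates the data on $(a,b]$ and on $(b,c]$ without changing their shape. We therefore summarize stretches of data in a way that is unaffected by translation.

### 4.1 Summarizing a block

Write $q_{s,e}(u)=\frac12\sum_{t=s+1}^e(y_t-u)^2$ and $q^*_{s,e}=\min_uq_{s,e}(u)$. A *block* is a set $[s,e]$ of potential changepoints, with $0\le s\le e\le T$. For a nonempty set $M=\{\tau_1<\dots<\tau_k\}\subseteq[s,e]$, define

$$
Q_M(v,w)=q_{s,\tau_1}(v)+\sum_{l=1}^{k-1}q^*_{\tau_l,\tau_{l+1}}+q_{\tau_k,e}(w)+\lambda k .
$$

This is the cost of entering the block at level $v$, changing at the points of $M$, and leaving at level $w$. Let $G(v,w)=\min_MQ_M(v,w)$, and call a minimizer *optimal at $(v,w)$*. Minimizing only over sets with $\tau_1=i$ and $\tau_k=j$ gives

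$$
Q_{ij}(v,w)=q_{s,i}(v)+A_{ij}+q_{j,e}(w)
$$

for a constant $A_{ij}$. The pair $(i,j)$ is *active* if, at some $(v,w)$, $Q_{ij}$ is strictly smaller than all the other $Q_{i'j'}$. The *summary* of the block is the list of triples $(i,j,A_{ij})$ over its active pairs.

The coefficients of $v^2$ and $w^2$ determine $(i,j)$, so the $Q_{ij}$ are distinct polynomials. They have no ties on a dense set, and continuity gives

$$
G(v,w)=\min_{(i,j)\text{ active}}Q_{ij}(v,w)\qquad\text{for all }v,w. \tag{5}
$$

Adding a constant to $y_{s+1},\dots,y_e$ leaves the summary unchanged.

As a toy example, suppose that $y=0$ on $(s,e]$. Then $Q_{ii}$ is linear in $i$, and $Q_{ij}\ge2\lambda=Q_{se}$ for $i<j$. Only $(s,s)$, $(e,e)$ and $(s,e)$ can be active, however long the block is.

Let $N=N(y)$ be the smallest integer such that, in every block, the active pairs involve at most $N$ values of $i$ and at most $N$ values of $j$. A summary has at most $N^2$ entries.

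### 4.2 Combining summaries

Partition $[s,e]$ into consecutive blocks. Call $M$ *reduced* if, for every part $P$ that it meets, the first and last points $(i,j)$ of $M\cap P$ form an active pair of $P$, and $M\cap P$ attains $A_{ij}$. If these pairs are $(i_1,j_1),\dots,(i_n,j_n)$ from left to right, then

$$
Q_M(v,w)=q_{s,i_1}(v)+\sum_{l=1}^nA_{i_lj_l}+\sum_{l=1}^{n-1}q^*_{j_l,i_{l+1}}+q_{j_n,e}(w). \tag{6}
$$

**Proposition 2.** *For every nonempty $M\subseteq[s,e]$ and every $(v,w)$, some reduced set $M'$ meets exactly the same parts as $M$ and has $Q_{M'}(v,w)\le Q_M(v,w)$.*

**Proposition 3.** *In $O(TN^8)$ operations, we can compute $\mathcal M(y)$ and a table from which the summary of any block is obtained in $O(N^8\log T)$ operations.*

Both are proved in Section A. The table is a balanced binary tree of summaries. Combining two-sided value functions along a tree is a familiar device in parallel dynamic programming; see Särkkä and García-Fernández (2023).

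### 4.3 Computing $\mathcal S$ from four summaries

**Proposition 4.** *Given the table, each representation in Theorem 1(i)–(ii) has size $O(N^8)$ and can be computed in $O(N^8\log T)$ operations.*

To see this, partition $[0,T]$ into

$$
\{0\},\ [1,a-1],\ \{a\},\ [a+1,b-1],\ \{b\},\ [b+1,c-1],\ \{c\},\ [c+1,T-1],\ \{T\},
$$

omitting empty and repeated parts. For each part $[s,e]$, the vector $y'(\phi)-y$ is constant on $(s,e]$. Thus the summaries of the parts do not depend on $\phi$, and Proposition 3 supplies them.

If $0,T\in M$, then $Q_M$ exceeds the cost in (2) of the segmentation $M\setminus\{0,T\}$ by $2\lambda$. At most four parts are not singletons, so reduced sets containing $0$ and $T$ give $O(N^8)$ expressions (6). Evaluated on $y'(\phi)$, each is a polynomial in $\phi$ of degree at most two. Its coefficients take $O(1)$ operations to find from the cumulative sums of $y_t$ and $y_t^2$.

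Let $V_b(\phi)$ be the minimum of the expressions with $b\in M$, and $V_{\neg b}(\phi)$ the minimum of the rest. By Proposition 2, these are the optimal costs with and without a changepoint at $b$, each increased by $2\lambda$. Hence (4) equals $\{\phi:V_b(\phi)\le V_{\neg b}(\phi)\}$.

In the neighbor test, $y'(\phi)-y$ is constant on each estimated segment. As JFW observed, the cost of $\mathcal M(y)$ is therefore constant in $\phi$. So (3) equals $\{\phi:A_{0T}\le\min(V_b(\phi),V_{\neg b}(\phi))\}$, with $A_{0T}$ computed on $y$.

The minimum of $n$ univariate polynomials of degree at most two has at most $2n-1$ pieces, and can be found in $O(n\log n)$ operations (Sharir and Agarwal, 1995). Since $N\le T+1$, this proves the claim for (ii).

For (i), partition $[0,s]$ into $\{0\}$, $[1,a-1]$, $\{a\}$, $[a+1,s-1]$ and $\{s\}$. By Proposition 2, $\mathrm{Cost}(y'_{1:s}(\phi);u)+\lambda$ is the minimum of the $O(N^4)$ expressions (6) with $0\in M$, $s\notin M$ and $w=u$. This proves Proposition 4.

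## 5 The size of a summary

It remains to show that $N$ is small.

**Theorem 2.** *Under (1), for any $\mu\in\mathbb R^T$ and $\sigma,\lambda>0$, we have $N(Y)=O(\Lambda^9)$ with probability at least $1-\delta$. If $\lambda\ge80\sigma^2\log(T/\delta)$, then on the same event $N(Y)=O((K+1)\log(T/\delta))$.*

Theorem 1 follows from Theorem 2 and Propositions 3 and 4, with $\kappa=73$.

The proof, in Section B, locates the first changepoint $\tau_1$ in two stages. First, we show that a few points meet every possible second segment $[\tau_1,\tau_2]$. Otherwise, many fits with well-separated second segments would have nearly equal costs. But as the noise is revealed from right to left, each fit that comes close to an earlier one has a constant chance of clearly beating it.

Second, given a point of $[\tau_1,\tau_2]$, the position $\tau_1$ lies on a known convex hull of partial sums. The classical count of hull vertices requires a constant mean. We replace it by showing that a small shift of the noise turns any chosen subset of candidates into the entire set of candidates. The resulting events are disjoint, which bounds the number of subsets.

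Treating an arbitrary input plus Gaussian noise is the viewpoint of smoothed analysis (Spielman and Teng, 2004). Both stages are in the spirit of the isolation and winner-gap arguments of Mulmuley et al. (1987) and Beier and Vöcking (2006).

## 6 Discussion

### 6.1 Larger conditioning sets

Proposition 2 preserves the parts that a segmentation meets. Theorem 1(ii) therefore extends to any event determined by which of the parts in Section 4.3 contain changepoints. Examples are the event $\{a,b,c\}\subseteq\mathcal M(y'(\phi))$ suggested in Section 8.1 of JFW, and the event that $a,b,c$ are consecutive changepoints.

Each replicate in the test of Carrington and Fearnhead (2025) redraws the residuals within $(a,b]$ and $(b,c]$. Only the two inner summaries must then be rebuilt, and they are summaries of pure noise. For polynomially many replicates, Theorem 2 and a union bound give a cost of $O((c-a)\Lambda^\kappa)$ per replicate with high probability, in place of a quadratic cost.

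### 6.2 Limitations

Our improvement is asymptotic. We have not optimized the exponent $\kappa$ or implemented the algorithm, and we claim no speed-up at moderate sample sizes. The algorithm does not use the bound in Theorem 2: its cost depends on the actual sizes of the summaries. The $p$-values are those of JFW, so their power is unchanged, and they still require known $\sigma$ and fixed $\lambda$.

## References

Abramson, J. and Evans, S. N. (2014). Lipschitz minorants of Brownian motion and Lévy processes. *Probab. Theory Related Fields* 158.

Abramson, J., Pitman, J., Ross, N. and Uribe Bravo, G. (2011). Convex minorants of random walks and Lévy processes. *Electron. Commun. Probab.* 16.

Basu, S., Pollack, R. and Roy, M.-F. (1996). On the combinatorial and algebraic complexity of quantifier elimination. *J. ACM* 43.

Beier, R. and Vöcking, B. (2006). Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* 35.

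Carrington, R. and Fearnhead, P. (2025). Improving power by conditioning on less in post-selection inference for changepoints. *Stat. Comput.* 35.

Duy, V. N. L., Toda, H., Sugiyama, R. and Takeuchi, I. (2020). Computing valid $p$-value for optimal changepoint by selective inference using dynamic programming. *NeurIPS* 33.

Fithian, W., Sun, D. and Taylor, J. (2014). Optimal inference after model selection. arXiv:1410.2597.

Hyun, S., Lin, K. Z., G'Sell, M. and Tibshirani, R. J. (2021). Post-selection inference for changepoint detection algorithms with application to copy number variation data. *Biometrics* 77.

Jewell, S., Fearnhead, P. and Witten, D. (2022). Testing for a change in mean after changepoint detection. *J. R. Stat. Soc. B* 84.

Lee, J. D., Sun, D. L., Sun, Y. and Taylor, J. E. (2016). Exact post-selection inference, with application to the lasso. *Ann. Statist.* 44.

Maidstone, R., Hocking, T., Rigaill, G. and Fearnhead, P. (2017). On optimal multiple changepoint algorithms for large data. *Stat. Comput.* 27.

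Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* 7.

Rigaill, G. (2015). A pruned dynamic programming algorithm to recover the best segmentations with 1 to $K_{\max}$ change-points. *J. Soc. Fr. Stat.* 156.

Romano, G., Eckley, I. A., Fearnhead, P. and Rigaill, G. (2023). Fast online changepoint detection via functional pruning CUSUM statistics. *J. Mach. Learn. Res.* 24.

Romano, G., Liehrmann, A., Fearnhead, P. and Rigaill, G. (2026). Papillon: pruning dynamic programming for univariate changepoint detection by comparing means. arXiv:2612.34762.

Särkkä, S. and García-Fernández, Á. F. (2023). Temporal parallelization of dynamic programming and linear quadratic control. *IEEE Trans. Automat. Control* 68.

Sharir, M. and Agarwal, P. K. (1995). *Davenport–Schinzel Sequences and Their Geometric Applications*. Cambridge University Press.

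Sparre Andersen, E. (1954). On the fluctuations of sums of random variables II. *Math. Scand.* 2.

Spielman, D. A. and Teng, S.-H. (2004). Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM* 51.

---

# Supplementary Materials

## A Details related to Section 4

### A.1 Proof of Proposition 2

Take a part $P$ that meets $M$. Let $v'$ be the fitted level of the segment ending at $\min(M\cap P)$, and $w'$ that of the segment starting after $\max(M\cap P)$. Hold these two levels fixed, together with the changepoints outside $P$.

As a function of the nonempty set $M\cap P$, the total cost is a constant plus $Q_{M\cap P}(v',w')$, computed in the block $P$. By (5), we may replace $M\cap P$ by a minimizer whose pair is active. Neither this replacement nor refitting the interior levels increases the cost. Repeat for each part that meets $M$. ∎

### A.2 Proof of Proposition 3

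We first merge the summaries of two adjacent blocks. List the $O(N^4)$ expressions (6), and for each outer pair $(i,j)=(i_1,j_n)$ keep the one with the smallest constant. This leaves at most $4N^2$ polynomials $\tilde Q_{ij}\ge Q_{ij}$. By Proposition 2, their minimum is $G$.

We claim that $(i,j)$ is active exactly when $\tilde Q_{ij}$ is listed and is somewhere strictly below the other listed polynomials, and that then $\tilde Q_{ij}=Q_{ij}$. At a point where $Q_{ij}$ is the strict minimum, every other $\tilde Q_{i'j'}$ exceeds $G$. So $\tilde Q_{ij}$ is listed and equals $Q_{ij}$ there, and hence everywhere. Conversely, if $\tilde Q_{ij}$ is strictly smallest somewhere, then $Q_{ij}=G$ on an open set. This set contains a point without ties, so $(i,j)$ is active.

Whether $n$ polynomial inequalities of degree at most $d$ in $k$ real variables have a common solution can be decided with $n^{k+1}d^{O(k)}$ arithmetic operations and comparisons (Basu et al., 1996). With $d=k=2$, each pair is tested in $O(N^6)$ operations. A merge therefore costs $O(N^8)$.

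Now build a balanced binary tree with leaves $0,\dots,T$. The leaf $s$ has summary $(s,s,\lambda)$, and $T$ merges give the summaries of all nodes. Any block is a disjoint union of $O(\log T)$ nodes. Merging them from left to right produces a block at every stage, so the total cost is $O(N^8\log T)$.

Finally, $(0,T)$ is active in $[0,T]$, as can be seen by taking $v$ and $w$ large. Record at each merge which pairs produced each retained constant. Backtracking from $(0,T)$ then gives $\mathcal M(y)$ in $O(T)$ operations. ∎

## B Proof of Theorem 2

Rescale so that $\sigma=1$, and put

$$
L=\log(T/\delta),\qquad \Lambda_0=L+\lambda,\qquad \rho=\sqrt{10L},\qquad Z_t=\sum_{t'\le t}y_{t'} .
$$

Let $\mathcal G$ be the event that $|\bar\epsilon_{(p,p']}|\le\rho/\sqrt{p'-p}$ for all $0\le p<p'\le T$. Then $\Pr(\mathcal G^c)\le2T^2e^{-5L}\le\delta/8$.

Call $i$ a *first changepoint* of a block if $i=\min M$ for some $M$ that is optimal at a point $(v,w)$ with $v\ne w$. An active pair is optimal on an open set, so its first entry is a first changepoint. By time reversal, it suffices to bound the number of first changepoints in every block, with failure probability at most $\delta/2$.

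### B.1 Consequences of optimality

Let $M=\{\tau_1<\dots<\tau_k\}$ be optimal in $[s,e]$ at $(v,w)$, with $v\ne w$. Set $\tau_0=s$ and $\tau_{k+1}=e$. Its levels are $u_0=v$, $u_k=w$, and $u_l=\bar y_{(\tau_l,\tau_{l+1}]}$ for $0<l<k$.

**Lemma 1.**

*(a) If $s\le p<p'\le\tau_1$, then $|\bar y_{(p,p']}-v|\le2\sqrt{\lambda/(p'-p)}$. The same holds with $w$ if $\tau_k\le p<p'\le e$.*

*(b) If $0<l<k$, then $|u_l-u_{l\pm1}|\ge\sqrt{2\lambda/(\tau_{l+1}-\tau_l)}$.*

*(c) If $1\le l\le k$, then $\tau_l$ minimizes $(u_l-u_{l-1})\{Z_t-t(u_{l-1}+u_l)/2\}$ over $t\in[\tau_{l-1},\tau_{l+1}]$.*

*Proof.* For (a), adding $p$ and $p'$ to $M$ costs at most $2\lambda$ and saves at least $\frac12(p'-p)(\bar y_{(p,p']}-v)^2$. For (b), giving a segment the level of its neighbor removes a changepoint, and adds $\frac12(\tau_{l+1}-\tau_l)(u_l-u_{l\pm1})^2$ to the cost. For (c), move $\tau_l$ to $t$ with all levels fixed. The penalty does not increase, and the rest of the cost is the stated expression plus a constant. ∎

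Let $H(p,p')$ be the set of points that minimize or maximize $Z_t-\theta t$ over $t\in[p,p']$, for some real $\theta$. We have $u_1\ne u_0$, by (b) if $k\ge2$ and by $v\ne w$ if $k=1$. So (c) gives

$$
\tau_1\in H(p,p')\qquad\text{whenever } s\le p\le\tau_1\le p'\le\tau_2. \tag{7}
$$

Call $[p,p']$ *flat* if, for some real $v$, every nonempty $(x,x']\subseteq(p,p']$ satisfies $|\bar y_{(x,x']}-v|\le2\sqrt{\lambda/(x'-x)}$. By (a), $[s,\tau_1]$ is flat.

### B.2 Convex hulls of flat blocks

**Lemma 2.** *On $\mathcal G$, outside an event of probability at most $\delta/8$, every flat block satisfies $|H(p,p')|=O(L^2\Lambda_0)$.*

*Proof.* Fix a block $J=[x,x+d]$ with $d\ge1$. Put

$$
B=4\sqrt\lambda+\rho,\qquad \omega=B/\sqrt d,\qquad X_t=Z_t-t\,\bar\mu_{(x,x+d]},
$$

and define

$$
E_J=\{t\in J:\ X_{t'}\ge X_t-\omega|t'-t|\ \text{ for all }t'\in J\}.
$$

This is the contact set of the $\omega$-Lipschitz minorant of $X$, an object studied for Lévy processes by Abramson and Evans (2014). We first bound its size.

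For $I\subseteq J$ with $|I|=n\ge1$, define

$$
\psi^I_t=3\omega\{\operatorname{dist}(t,I)-\operatorname{dist}(t-1,I)\}\qquad(x<t\le x+d),
$$

and $\psi^I_t=0$ elsewhere. Adding $\psi^I$ to the noise replaces $X_t$ on $J$, up to a constant, by $X'_t=X_t+3\omega\operatorname{dist}(t,I)$.

If $I\subseteq E_J$ before this shift, then $E_J=I$ after it. Indeed, points of $I$ stay in $E_J$, because $X'\ge X$ with equality on $I$. If $t\notin I$ and $t'$ is a nearest point of $I$, then $X'_t\ge X'_{t'}+2\omega|t-t'|$, which excludes $t$.

The vector $\psi^I$ equals $\pm3\omega$ on at most $2n$ disjoint intervals of total length at most $d$, and vanishes elsewhere. Hence $\|\psi^I\|^2\le9B^2$. On $\mathcal G$, the Cauchy–Schwarz inequality gives $\epsilon^\top\psi^I\le3B\rho\sqrt{2n}$. The shift multiplies the Gaussian density by $\exp(-\epsilon^\top\psi^I-\|\psi^I\|^2/2)$. Therefore

$$
\Pr(\mathcal G,\ I\subseteq E_J)\le\exp\left(\tfrac92B^2+3B\rho\sqrt{2n}\right)\Pr(E_J=I).
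$$

The events $\{E_J=I\}$ are disjoint. Summing over $I$ of size $n$, and using $\binom{2n}{n}\ge2^n$, we obtain

$$
\Pr(\mathcal G,\ |E_J|\ge2n)\le2^{-n}\exp\left(\tfrac92B^2+3B\rho\sqrt{2n}\right).
$$

For $n=\lceil100B^2\rho^2\rceil$, this is at most $e^{-n/5}\le e^{-5L}$. Take a union bound over at most $T^2$ blocks $J$, for both $y$ and $-y$. On $\mathcal G$, outside probability $\delta/8$, all the sets $E_J$ then have size $O(L\Lambda_0)$.

Now let $[p,p']$ be flat with level $v$, and let $t$ minimize $Z_t-\theta t$ on it, with $p<t<p'$. Choose a power of two $d$ with $d\le\min(t-p,p'-t)<2d$. Minimality gives $\bar y_{(t-d,t]}\le\theta\le\bar y_{(t,t+d]}$, so $|\theta-v|\le2\sqrt{\lambda/d}$.

The point $t$ lies in one of $[p+d,p+2d]$ and $[p'-2d,p'-d]$. Call this block $J=[x,x+d]$; it is contained in $[p,p']$. Flatness and $\mathcal G$ give $|\theta-\bar\mu_{(x,x+d]}|\le B/\sqrt d$, and hence $t\in E_J$. There are $O(L)$ such blocks $J$. Maximizers are handled by passing to $-y$. ∎

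### B.3 Near ties

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent standard normal variables, and let $W_l=f_l(\xi_1,\dots,\xi_l)$ with $f_l$ continuous. Suppose that raising the last argument of $f_l$ by any $x>0$ raises $f_l$ by at least $\beta x$, where $\beta>0$. If $0<\eta\le\beta/(2\rho)$, then for every positive integer $n$,*

$$
\Pr\left(\max_l\xi_l\le\rho,\ \ \#\{l:W_l\ge\max_{l'}W_{l'}-\eta\}>n\right)\le m(1-e^{-3})^n .
$$

*Proof.* Fix $l_0$. For $l>l_0$, let $\theta_l$ be the unique solution of $f_l(\xi_1,\dots,\xi_{l-1},\theta_l)=W_{l_0}-\eta$. Call $l$ a *hit* if $\theta_l\le\rho$ and $\xi_l\ge\theta_l$. Call a hit an *overshoot* if $\xi_l>\theta_l+1/\rho$. An overshoot implies $W_l>W_{l_0}+\eta$.

The standard normal hazard rate at $x$ is at most $1+\max(x,0)$, which is at most $3\rho$ for $x\le\rho+1/\rho$. Given $\xi_1,\dots,\xi_{l-1}$, an overshoot therefore has at least $e^{-3}$ times the probability of a hit. It follows that

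$$
(1-e^{-3})^{-\#\{\text{hits up to }l\}}\;1_{(\text{no overshoot up to }l)}
$$

is a supermartingale starting at one. So the probability of at least $n$ hits and no overshoot is at most $(1-e^{-3})^n$.

On the event in the lemma, let $l_0$ be the first index within $\eta$ of the maximum. There is then no overshoot, and every later index within $\eta$ of the maximum is a hit. A union bound over $l_0$ completes the proof. ∎

### B.4 Locating the second segment

**Lemma 4.** *On $\mathcal G$, outside an event of probability at most $\delta/8$, every block $[s,e]$ has a set $\mathcal P$ of $O(\Lambda_0^6)$ points with the following property. If $M$ is optimal at some $(v,w)$ with $v\ne w$, and has $k\ge2$ and $\tau_1>s$, then $\mathcal P$ meets $[\tau_1,\tau_2]$.*

*Proof.* Put $\gamma=\min\{1,\ 1/(34\rho\sqrt\lambda)\}$, so that $1/\gamma=O(\Lambda_0)$.

*Step 1: types.* To each such triple $(M,v,w)$, assign:

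- a power of two $\ell$ with $\ell\le\tau_1-s\le2\ell$;
- a number $\ell'$, zero or a power of two, with $\ell'\le e-\tau_k\le2\ell'$;
- an interval $D=(xr,(x+1)r]\subseteq(\tau_1,\tau_2]$, with $x$ an integer, $r$ a power of two, and $\tau_2-\tau_1\le4r$;
- the sign $\varsigma$ of $u_1-v$.

The interval $D$ exists, since we may take the largest power of two with $2r-1\le\tau_2-\tau_1$. Next, round $v$ and $w$ to

$$
v_0=\bar y_{(s,s+\ell]}+n_1\gamma\sqrt{\lambda/\ell},\qquad w_0=\bar y_{(e-\ell',e]}+n_2\gamma\sqrt{\lambda/\ell'}, \tag{8}
$$

where the integers $n_1,n_2$ are chosen so that

$$
0\le\varsigma(v-v_0)\le\gamma\sqrt{\lambda/\ell},\qquad |w-w_0|\le\gamma\sqrt{\lambda/\ell'}. \tag{9}
$$

If $\ell'=0$, then $w$ does not enter $Q_M$, and we instead set $w_0=n_2=0$. Lemma 1(a) gives $|n_1|,|n_2|\le3/\gamma$. The *type* $(\ell,\ell',r,x\bmod4,\varsigma,n_1,n_2)$ thus lies in a deterministic set of size $O(L^3/\gamma^2)=O(\Lambda_0^5)$.

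*Step 2: a sequence for each type.* Fix a block and a type, and define $v_0,w_0$ by (8), with $w_0=0$ if $\ell'=0$. Consider intervals $D=(xr,(x+1)r]$ with the given $r$ and residue of $x$. A *fit for $D$* consists of points $\tau'_1<\dots<\tau'_{k'}$ in $[s,e]$, with $k'\ge2$, and real levels $v_0,u'_1,\dots,u'_{k'-1},w_0$, such that

$$
\ell\le\tau'_1-s\le2\ell,\qquad \ell'\le e-\tau'_{k'}\le2\ell', \tag{10}
$$

and

$$
D\subseteq(\tau'_1,\tau'_2],\qquad \tau'_2-\tau'_1\le4r,\qquad \varsigma(u'_1-v_0)\ge\sqrt{\lambda/(2r)}. \tag{11}
$$

Write $\hat y_t$ for its level at time $t$. Its *gain* is $q_{s,e}(v_0)$ minus its penalized cost, namely

$$
\sum_{t=\tau'_1+1}^{e}\left\{(\hat y_t-v_0)(y_t-v_0)-\tfrac12(\hat y_t-v_0)^2\right\}-\lambda k'. \tag{12}
$$

Whether $D$ admits a fit does not depend on the data. List the intervals that do as $D_1,\dots,D_m$, from right to left. Let $W_l$ be the supremum of the gains of fits for $D_l$, and let $\xi_l=\varsigma r^{-1/2}\sum_{t\in D_l}\epsilon_t$.

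Condition on the component of $\epsilon$ orthogonal to the indicators of the $D_l$. The $\xi_l$ remain independent standard normal variables. Every $D_l$ lies in $(s+\ell,e-\ell']$, so the conditioning fixes $v_0$, $w_0$ and the collection of fits. Each $W_l$ is then a finite-valued supremum of affine functions of $\xi$, and so is continuous.

If $D_l=(xr,(x+1)r]$, then (11) gives $\tau'_1\ge(x-3)r$. By the residue condition, every later interval in the list ends at or before $(x-3)r$. Thus (12) shows that $W_l$ depends only on $\xi_1,\dots,\xi_l$. Moreover, the coefficient of $\xi_l$ in (12) is $\varsigma(u'_1-v_0)\sqrt r\ge\sqrt{\lambda/2}$.

Lemma 3 therefore applies with $\beta=\sqrt{\lambda/2}$ and $\eta=12\gamma\lambda$, because $34>24\sqrt2$. On $\mathcal G$, all $\xi_l\le\rho$. Take $n$ to be a sufficiently large multiple of $\Lambda_0$, and apply a union bound over $O(T^2)$ blocks and $O(\Lambda_0^5)$ types. On $\mathcal G$, outside probability $\delta/8$, every block and type has only $O(\Lambda_0)$ indices $l$ with

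$$
W_l\ge\max_{l'}W_{l'}-12\gamma\lambda. \tag{13}
$$

*Step 3: optimal sets satisfy (13).* Suppose that $(M,v,w)$ is assigned this type and the interval $D$. By Lemma 1(b) and (9), $\varsigma(u_1-v_0)\ge|u_1-v|\ge\sqrt{\lambda/(2r)}$. So $M$, with its own interior levels, is a fit for $D$. Hence $D=D_l$ for some $l$, and

$$
W_l\ge q_{s,e}(v_0)-Q_M(v_0,w_0). \tag{14}
$$

For any set $M'$ satisfying (10), write $Q_{M'}(z,z')=A+f(z)+g(z')$. Here $f(z)=\frac12(\tau'_1-s)(z-\bar y_{(s,\tau'_1]})^2$, and $g$ is the corresponding term for the last segment, with $g=0$ if $\ell'=0$.

By (9) and (10), $|\sqrt{f(v)}-\sqrt{f(v_0)}|\le\gamma\sqrt\lambda$. So $f(v)$ and $f(v_0)$ differ by at most $3\gamma\lambda$ whenever either is at most $\lambda$. The same holds for $g(w)$ and $g(w_0)$. Adding $s$ to $M'$ replaces $f$ by $\lambda$, and if $\ell'>0$, adding $e$ replaces $g$ by $\lambda$. Consequently,

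$$
G(v,w)\le A+\min\{f(v),\lambda\}+\min\{g(w),\lambda\}\le Q_{M'}(v_0,w_0)+6\gamma\lambda .
$$

Every $W_{l'}$ is therefore at most $q_{s,e}(v_0)-G(v,w)+6\gamma\lambda$.

For $M'=M$, optimality forces $f(v)\le\lambda$ and $g(w)\le\lambda$. Hence $Q_M(v_0,w_0)\le G(v,w)+6\gamma\lambda$. Together with (14), this proves (13).

Finally, let $\mathcal P$ consist of the right endpoints of the intervals satisfying (13), over all types. It has $O(\Lambda_0^6)$ points and the required property. ∎

### B.5 Completing the proof

*Arbitrary mean.* Work on $\mathcal G$ and the events of Lemmas 2 and 4. Let $i^*$ be the largest first changepoint of $[s,e]$, so that $[s,i^*]$ is flat. For any first changepoint $\tau_1>s$, some $p\in\mathcal P\cup\{e\}$ lies in $[\tau_1,\tau_2]$; the point $e$ covers the case $k=1$. By (7), $\tau_1\in H(s,\min(p,i^*))$. There are $O(\Lambda_0^6)$ such sets, each of size $O(L^2\Lambda_0)$ by Lemma 2. The block therefore has $O(\Lambda_0^9)$ first changepoints.

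*Large penalty.* Suppose that $\lambda\ge80L=8\rho^2$. For a walk with $n$ iid continuous increments, the number $F$ of faces of the convex minorant is distributed as the number of cycles of a uniform permutation of $n$ elements (Sparre Andersen, 1954; see Abramson et al., 2011). Thus $\mathbb E\,2^F=n+1$. Almost surely, no three points $(t,Z_t)$ are collinear. By Markov's inequality and a union bound, outside probability $\delta/8$ we have $|H(p,p')|=O(L)$ whenever $\mu$ is constant on $(p,p']$.

Cut $[s,e]$ at the true changepoints into at most $K+1$ pieces $[p,p']$, with $\mu$ constant on each $(p,p']$. Suppose that a first changepoint $\tau_1$ lies in $[p,p']$, and translate so that this constant is zero. If $\tau_2\ge p'$, then $\tau_1\in H(p,p')$ by (7).

Otherwise $k\ge2$. Put $n=\tau_2-\tau_1$, so that $|u_1|\le\rho/\sqrt n$ on $\mathcal G$. We must have $\tau_3\ge p'$. If not, fitting zero on $(\tau_1,\tau_3]$ would remove a changepoint at a cost of at most $\rho^2<\lambda$.

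If $p<\tau_1$, then Lemma 1(c) at $t=p$, followed by Lemma 1(b), gives

$$
|\bar y_{(p,\tau_1]}-u_1|\ge\tfrac12|u_1-u_0|\ge\sqrt{\lambda/(2n)}\ge2\rho/\sqrt n .
$$

On $\mathcal G$, this forces $\tau_1-p\le n$. The same argument at $\tau_2$ gives $p'-\tau_2\le n$. Hence $\tau_1\le(p+p')/2\le\tau_2$, and (7) gives $\tau_1\in H(p,\lfloor(p+p')/2\rfloor)$. The block therefore has $O((K+1)L)$ first changepoints.

*Combining the bounds.* The four exceptional events have total probability at most $\delta/2$. If $\lambda\le\max(80L,K)$, then $\Lambda_0=O(\Lambda)$ and the first bound is $O(\Lambda^9)$. Otherwise the second bound applies, and it is $O(\Lambda^2)$. ∎

## C Proof of Proposition 1

We use *residual* to mean half the residual sum of squares of a segmentation. Let $I=[h/2,\ h/2+\lfloor\alpha h\rfloor]$ for a small constant $\alpha>0$. The symbols $\approx$ and $\gtrsim$ allow additive errors that become uniformly small when $\alpha$ is small and $h$ is large.

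*A vector with many ties.* Define $x(\chi,g)\in\mathbb R^h$ by linearly interpolating the partial sums

$$
Z_0=0,\qquad Z_1=\chi,\qquad Z_i=\sqrt{2g\,i(h-i)/h}\quad(i\in I),\qquad Z_h=0 .
$$

We use $x=x(\sqrt{38},20\pi)$ and $x'=x(0,9)$. A single changepoint at $i$ lowers the residual by $hZ_i^2/\{2i(h-i)\}$. This equals $g$ for $i\in I$. For other $i$ it is smaller, because the square root above is strictly concave in $i$ and exceeds $\chi$ at $i=1$.

For $\Delta\in\mathbb R$, put

$$
z(\Delta)=(x_h,\dots,x_1,\ x'_1+\Delta,\dots,x'_h+\Delta).
$$

For $i,j\in I$, the means of $z(\Delta)$ on $(h-i,h]$ and $(h,h+j]$ agree exactly when $\Delta$ equals

$$
\Delta_{ij}=\sqrt{\frac{40\pi(h-i)}{hi}}-\sqrt{\frac{18(h-j)}{hj}} .
$$

These $|I|^2$ numbers are distinct, since $\pi$ is transcendental. Let $\mathcal J$ be the smallest real interval containing them.

Put $\beta=\sqrt{40\pi/h}$ and $\beta'=\sqrt{18/h}$. Let $z^*$ take the values $-\beta,\ \beta,\ \beta,\ \beta-2\beta'$ on the four quarters of $(0,2h]$, with $\sqrt{38}$ added at time $h$. For $\Delta\in\mathcal J$, we have $\|z(\Delta)-z^*\|=O(\sqrt\alpha+h^{-1/2})$. Both vectors have bounded norm, so their residuals agree up to a uniformly small error.

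*Segmentations with a changepoint at $h$.* Let $R_k$ and $R'_k$ be the smallest residuals of $x$ and $x'$ with $k$ changepoints. Since $h/2\in I$, comparison with $z^*$ gives

$$
R_0=R_1+20\pi,\quad R_1\approx19,\quad R_2\approx0,\qquad R'_0=R'_1+9,\quad R'_1\approx0 .
$$

Take $\lambda=R_1+R'_1-R_2-R'_0+\zeta\approx10$, with $\zeta>0$ small. The optimal segmentation of $x$ then has two changepoints, and that of $x'$ has none. For every $\Delta$, the best cost with a changepoint at $h$ is

$$
U=3\lambda+R_2+R'_0=2\lambda+R_1+R'_1+\zeta\approx39 .
$$

*Segmentations without a changepoint at $h$.* For $\Delta\in\mathcal J$, each of the following cases costs more than $U$.

1. With no changepoint in the left half, the cost is at least $R_0>80$.
2. With three or more changepoints, the segment containing $h$ and $h+1$ has residual $\gtrsim38/4$. The cost is $\gtrsim39.5$.
3. With exactly two changepoints, both in the left half, the last segment has residual $\gtrsim19+9$. The cost is $\gtrsim48$.
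4. With a single changepoint $t<h$, put $\theta=\max(t/h-1/2,0)$. The residual is
$$
\gtrsim\frac{40\pi\theta}{\theta+1/2}+\frac{18(1-\theta)}{3/2-\theta}+19\ \ge\ 40\pi\theta+12(1-\theta)+19\ \ge\ 31 .
$$
The cost is $\gtrsim41$.

The remaining segmentations have one changepoint in each half. Their smallest residual $F(\Delta)$ does not depend on $\lambda$. It satisfies $F(\Delta)\ge R_1+R'_1$, with equality exactly at the points $\Delta_{ij}$. For $\Delta\in\mathcal J$, some optimal segmentation therefore has a changepoint at $h$ if and only if

$$
F(\Delta)\ge R_1+R'_1+\zeta. \tag{15}
$$

Choose $\zeta$ so small that (15) is strict at the midpoint of every two consecutive $\Delta_{ij}$. It fails at each $\Delta_{ij}$, so these $|I|^2-1$ midpoints lie in different components of the solution set. Let $\Delta^*$ be one of them.

*The two tests.* For the window test, take $T=2h$, $y=z(\Delta^*)$ and $(a,b,c)=(0,h,2h)$. Up to a constant vector, $y'(\phi)$ equals $z(\Delta)$, with $\Delta$ a nonconstant affine function of $\phi$. So (4) has at least $|I|^2-1$ components.

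For the neighbor test, append $h$ copies of a very large constant to $z(\Delta^*)$. The last two estimated changepoints are $h$ and $2h$, and we take $(a,b,c)=(h,2h,3h)$. The first $2h$ entries of $y'(\phi)$ again form $z(\Delta)$. For $\Delta\in\mathcal J$, every optimal segmentation has a changepoint at $2h$. Segmentations containing both $h$ and $2h$ have costs that do not depend on $\phi$. Hence, on $\mathcal J$, $\mathcal M(y)$ remains optimal exactly when (15) holds, and (3) also has at least $|I|^2-1$ components.

We have $|I|^2-1\ge\alpha^2h^2/2$ for large $h$. Both conclusions rest on strict inequalities between continuous costs at finitely many values of $\phi$, so they persist under small perturbations of $y$. ∎
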